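\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\bone}{\mathbf 1}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bsq}{\vrule height .9ex width .8ex depth -.1ex}
\allowdisplaybreaks

\begin{document}

\title{\Large Self-Sustained Oscillation and Convergence in Fluid Models for Kelly-Type Networks of $G/GI/N+GI$ Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider open multiclass networks of first-come-first-served many-server stations with constant arrival rates. The networks are of Kelly type: the service and patience time distributions, assumed continuous, depend on the station and not on the class. For single-server stations without abandonment, Bramson (1996) proved that the fluid model of every subcritical network of this type empties. We show that in the many-server regime the answer depends on the shape of the service time distribution.

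First, for every $\rho>0$ we construct a single many-server station, with load below $\rho$, which each customer revisits a fixed number of times. If service times are nearly constant, the delays between visits are close to prescribed ones, and customers are sufficiently patient, then the fluid model has a solution whose queue builds up and empties forever, although the unique equilibrium has no queue. The stochastic network can stay in either regime for a time exponential in the number of servers.

Second, if the service time distributions at the finite stations have bounded convex renewal densities, as hyperexponential distributions do, then the elapsed and residual service time measures of every fluid solution converge to equilibrium, for any routing. This holds for subcritical networks without abandonment. It also holds at every load if patience times have finite means and service times at overloaded stations have finite variances. The queue at a station converges as well when its equilibrium waiting time is unique.
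\end{abstract}

{\it Keywords}: many-server queues with abandonment, multiclass networks of Kelly type, measure-valued fluid models, elapsed and residual times, convergence to equilibrium, metastability, relative entropy

\section{Introduction}\label{secIntro}

Call centers and hospitals are commonly modeled by queues with many servers and impatient customers \cite{GKM}, and their customers often return for service several times \cite{YM}. When service and patience times are not exponential, such systems are studied through fluid models, obtained by letting the arrival rate and the number of servers grow together. The equilibrium of the fluid model is then used to predict long-run performance.

For one first-come-first-served (FCFS) station, Whitt \cite{W06} formulated a fluid model in terms of elapsed service and patience times. Measure-valued versions were established by Kaspi and Ramanan \cite{KaR}, Kang and Ramanan \cite{KR} and Zu\~niga \cite{Zu}, and Zhang \cite{Zh} gave one in terms of residual times. Kang and Pang \cite{KP} determined when these formulations describe the same system; see also \cite{LZ18}. They named two directions in which their results should be useful: convergence of fluid solutions to the steady state, uniformly over initial states, and non-Markovian many-server networks. This paper takes up the two together.

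For one station without feedback, convergence was proved by Long and Zhang \cite{LZ14} for service times with a concave or convex renewal function. Atar, Kang, Kaspi and Ramanan \cite{AKKR} proved it at noncritical loads for service hazard rates that are decreasing, or bounded away from zero and infinity. Liu and Whitt \cite{LWper} showed that it fails at an overloaded station with exactly constant service times, where the servers never lose their initial phases. Networks of many-server fluid queues with proportional routing were introduced in \cite{LWnet}.

When customers follow itineraries, the network is multiclass. Multiclass FCFS networks can be unstable at subcritical loads if mean service times depend on the class \cite{B94}. The standard way to exclude this is to require that all classes at a station have the same service time distribution. We say that such a network is of \emph{Kelly type}. With exponential service times and no abandonment it has a product-form stationary distribution \cite{BCMP,K79}. For single-server stations and general service times, Bramson \cite{B96} proved that the subcritical fluid model empties in finite time; there, equal means suffice. One would expect the same in the many-server regime, at least in light traffic, where almost all servers are idle in equilibrium.

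Our first main result, Theorem \ref{thmOsc}, shows that this is false at arbitrarily small loads. The example has Poisson arrivals at a constant rate and only one station at which waiting is possible. Each customer visits it a fixed number of times, with delays in between. From the empty state, with high probability nobody waits for an exponentially long time. From another state, the station fills up at regular intervals for an exponentially long time, and each time its queue exceeds a fifth of the number of servers. In the fluid model this continues forever. The behavior persists under all sufficiently small perturbations of the distributions, and it occurs for Erlang and lognormal service times of small variance. So it is not a lattice effect as in \cite{LWper}.

The mechanism is that servers which start together finish together, so a full station turns a steady stream of waiting customers into a burst. In our example these bursts return and fill the station again. They are also sharpened before they return, which offsets the dispersion caused by random service times. The use of one flow to bunch another in FCFS queues is familiar from the adversarial instability examples of Andrews \cite{An}, in which an adversary controls the arrivals. Spontaneous synchronization of periodic messages was studied by Floyd and Jacobson \cite{FJ}. Oscillation and bistability are also known in large networks with priorities, overload controls or alternative routing \cite{RSV,PW,GHK}. Our network has no adversary and no such control.

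Our second main result, Theorem \ref{thmConv}, gives a class of service time distributions for which no routing can produce oscillation. It consists of those with a bounded convex renewal density, and contains all hyperexponential distributions. The convergence is uniform over bounded, tight sets of initial states. With abandonment, the stations may be any mixture of underloaded, critically loaded and overloaded ones. To our knowledge, this last statement is new for multiclass networks even with exponential service times.

The proof joins Bramson's entropy of the class mix in the queues \cite{B96} to the relative entropy of the elapsed service times, which appears in \cite{MMP,AKKR}. The difficulty is that a many-server queue can create entropy, as the first theorem shows. The new step is that, under a convex renewal density, the rate of entry into service is nonincreasing during every period with a queue. This prevents the creation of entropy, also in overload.

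Some questions remain open. The two theorems do not cover all service time distributions. The example has a very long route and tuned delays, and we have not tried to reduce its size. It establishes metastability, and we do not claim that its stationary distribution is congested.

\vspace{0.1in}
{\it Organization of the paper.} Section \ref{secModel} defines the fluid model and states the two theorems. Section \ref{secLimits} shows that the fluid equations describe the limits of the stochastic networks, and that they are preserved under limits of time shifts. Theorems \ref{thmOsc} and \ref{thmConv} are proved in Sections \ref{secOsc} and \ref{secConv}.

\vspace{0.1in}
{\it Notation.} We identify a distribution function $G$ with its measure and write $\bar G=1-G$. Convolution is denoted by $*$, and $W_1(G,G')=\int|G(x)-G'(x)|dx$ is the Wasserstein distance. For a measure $\xi$ on $\RR$, let $\|\xi\|=\sup_t\xi(t,t+1]$. For $x\ge0$ and $y>0$, let $\ell(x|y)=x\log(x/y)-x+y$. This function is nonnegative, jointly convex and positively homogeneous.

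\section{Fluid models for networks of Kelly type}\label{secModel}

There are finitely many stations $j$ and classes $k$. Each class is served at one station, and we write $k\in j$. In the $N$th network, station $j$ has $\lceil c_jN\rceil$ servers, where $c_j\in(0,\infty]$. We call $j$ a \emph{finite station} if $c_j<\infty$ and a \emph{delay station} otherwise. Service is FCFS and non-idling.

Class $k$ has external Poisson arrivals at rate $\alpha_kN$. After service, a class $k$ customer becomes class $l$ with probability $p_{kl}$, and leaves with the remaining probability. The matrix $(p_{kl})$ has spectral radius less than one, and every class can be reached from a class with $\alpha_k>0$.

At each visit to station $j$, a customer has a new service time with distribution $G^s_j$ and a new patience time with distribution $G^r_j$. A customer whose patience runs out before service starts leaves the network. All these primitives are independent. Throughout the paper, $G^s_j$ and $G^r_j$ are continuous and vanish at $0$, and $G^s_j$ has finite mean $1/\mu_j$. Patience times may be infinite, and $G^r_j\equiv0$ means no abandonment. We put $\gamma_j=\mu_jc_j$.

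\subsection{The fluid equations}

The \emph{initial data} are finite atomless measures $\cZ_{0,k}$ on $(0,\infty)$ and $E_{0,k}$ on $(-\infty,0]$. The first gives the residual times of the fluid in service. The second gives the arrival times of the fluid whose turn has not come by time $0$, including fluid whose patience has expired, as in the virtual queue of \cite{Zh,LZ18}. We require $\sum_{k\in j}\cZ_{0,k}(0,\infty)\le c_j$, with equality if $E_{0,k}\neq0$ for some $k\in j$.

\begin{definition}\label{defFluid}
A fluid solution consists of locally finite measures $E_k,K_k,D_k$ on $\RR$ and nondecreasing functions $\theta_j:\RR\to[0,\infty]$, with $\theta_j(a)\ge a^+$ and equality at delay stations, such that for $k\in j$,
\begin{align}
E_k(dt)&=E_{0,k}(dt)+\alpha_k\bone_{\{t>0\}}dt+\sum_lp_{lk}D_l(dt),\label{f1}\\
K_k(A)&=\int\bone_{\{\theta_j(a)\in A\}}\bar G^r_j(\theta_j(a)-a)E_k(da),\qquad A\subset\RR\ \text{Borel},\label{f2}\\
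D_k&=\cZ_{0,k}+G^s_j*K_k.\label{f3}
\end{align}
In addition, for $t\geq0$ the functions
\begin{align*}
B_j(t)&=\sum_{k\in j}\Big(\cZ_{0,k}(t,\infty)+\int_{(-\infty,t]}\bar G^s_j(t-s)K_k(ds)\Big),\\
Q_j(t)&=\sum_{k\in j}\int\bone_{\{a\le t<\theta_j(a)\}}\bar G^r_j(t-a)E_k(da)
\end{align*}
satisfy the capacity and non-idling conditions
\begin{equation}\label{f4}
B_j(t)\le c_j,\qquad B_j(t)=c_j\ \text{ whenever }Q_j(t)>0.
\end{equation}
\end{definition}

The measures $E_k$, $K_k$ and $D_k$ record arrivals, entries into service and service completions. Fluid that reaches station $j$ at time $a$ is offered service at time $\theta_j(a)$. FCFS is expressed by the fact that $\theta_j$ is nondecreasing and is the same for all classes. The amounts in service and in queue are $B_j$ and $Q_j$.

\begin{remark}\label{remER} $($Elapsed and residual times.$)$
The residual service time measure $\nu^\ell_{t,k}$ is given by
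\[
\nu^\ell_{t,k}(z,\infty)=\cZ_{0,k}(t+z,\infty)+\int_{[0,t]}\bar G^s_j(t-s+z)K_k(ds).
\]
The elapsed service time measure $\nu_{t,k}$ is the image of $\bone_{\{s\le t\}}\bar G^s_j(t-s)K_k(ds)$ under $s\mapsto t-s$, plus the remaining initial fluid, which may be given any elapsed times. As shown in \cite{KP}, the models tracking elapsed times correspond to the special initial data
\begin{equation}\label{coupling}
\cZ_{0,k}(z,\infty)=\int\frac{\bar G^s_j(y+z)}{\bar G^s_j(y)}\,\nu_{0,k}(dy).
\end{equation}
The oscillating solution constructed below has initial data of this special form. The convergence theorem does not require it.
\end{remark}

Let $E^N_k,K^N_k,D^N_k,B_j^N,Q^N_j$ be the corresponding counts in the $N$th network, divided by $N$. All networks are placed on one probability space.

\begin{prop}\label{propLimit}
Suppose that the initial empirical measures, divided by $N$, converge weakly to $(\cZ_{0,k},E_{0,k})$ almost surely. Then, almost surely, every subsequence has a further subsequence along which $(E^N_k,K^N_k,D^N_k)$ converges vaguely to a fluid solution, and $Q^N_j(t)\to Q_j(t)$ for all but countably many $t\ge0$. In particular, a fluid solution exists for all initial data.
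\end{prop}

We neither need nor claim uniqueness of fluid solutions. The equilibrium rates are determined by the traffic equations
\begin{equation}\label{traffic}
\lambda_l=\alpha_l+\sum_kp_{kl}\kappa^*_k,\qquad \kappa^*_k=\sigma_j\lambda_k\ \ (k\in j),\qquad \sigma_j=1\wedge\frac{\gamma_j}{\Lambda_j},\qquad\Lambda_j=\sum_{k\in j}\lambda_k.
\end{equation}
They have exactly one nonnegative solution (Lemma \ref{lemTraffic}). The \emph{load} of station $j$ is $\Lambda_j/\gamma_j$, and the network is \emph{subcritical} if all loads are less than one. A subcritical network has no queues in equilibrium.

\subsection{Oscillation at arbitrarily small loads}

A \emph{network with $m$ visits} has one finite station, with $cN$ servers and distributions $G^s$ and $G^r$. Customers arrive at rate $N$ and visit this station $m$ times, unless they abandon. Between visits $k$ and $k+1$ they pass through a delay station with distribution $F_k$. This network is of Kelly type. We write $Q^N$ and $Q$ for the scaled queue and the fluid queue at the finite station.

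\begin{theorem}\label{thmOsc}
For every $\rho\in(0,1)$ there are positive integers $m,c,P$, constants $\delta,\beta>0$ and distributions $F^0_1,\dots,F^0_{m-1}$ with compact support in $(0,\infty)$ that have the following property. Suppose that
\begin{equation}\label{close}
\int|v-1|\,G^s(dv)\le\delta,\qquad \max_kW_1(F_k,F^0_k)\le\delta,\qquad G^r(2)\le\delta.
\end{equation}
Then the finite station of the network with $m$ visits has load less than $\rho$, and the following hold.

$(i)$ For large $N$, if the network starts empty, then with probability at least $1-e^{-\beta N}$ no customer waits before time $e^{\beta N}$.

$(ii)$ For large $N$ there is an initial distribution, with an empty queue, under which the following has probability at least $1-e^{-\beta N}$. Every interval of length $2P$ in $[0,e^{\beta N}]$ contains an interval of length $1/4$ on which $Q^N\ge c/5$, and an interval of length $P/2$ on which $Q^N=0$.

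$(iii)$ There is a fluid solution with
\[
\limsup_{t\to\infty}Q(t)\ge c/5\qquad\text{and}\qquad\liminf_{t\to\infty}Q(t)=0.
\]
\end{theorem}

Condition \eqref{close} allows no abandonment, or exponential patience times with a small rate. It also allows $G^s$ and all the $F_k$ to be of phase type.

\subsection{Convergence under a convex renewal density}

The \emph{renewal density} of $G$ is the density $u$ of $\sum_{n\ge1}G^{*n}$, when it exists. We call a family of fluid solutions \emph{tight} if its initial data have uniformly bounded total mass and its measures $\cZ_{0,k}$ satisfy $\cZ_{0,k}(z,\infty)\to0$ uniformly as $z\to\infty$. A single solution is a tight family.

\begin{theorem}\label{thmConv}
Suppose that at every finite station $G^s_j$ has a renewal density that is bounded and convex on $(0,\infty)$. Suppose also that one of the following holds.

$(a)$ At every finite station the patience time has a finite mean, and $G^s_j$ has a finite variance whenever $\Lambda_j>\gamma_j$.

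$(b)$ There is no abandonment and the network is subcritical.

\noindent Then the following hold as $t\to\infty$, uniformly over any tight family of fluid solutions.

$(i)$ For $k\in j$, both $\nu_{t,k}$ and $\nu^\ell_{t,k}$ converge weakly to $\kappa^*_k\bar G^s_j(y)dy$.

$(ii)$ If $\Lambda_j<\gamma_j$, then $Q_j(t)=0$ for all large $t$.

$(iii)$ If $\Lambda_j\ge\gamma_j$ and the equation $\bar G^r_j(\chi)=\sigma_j$ has a unique root $\chi_j\ge0$, then $Q_j(t)\to\Lambda_j\int_0^{\chi_j}\bar G^r_j(y)dy$.
\end{theorem}

\begin{remark} $($Distributions covered.$)$
A bounded completely monotone density $g$ has a bounded completely monotone, hence convex, renewal density. Indeed, the Laplace transform $\hat g$ is a Stieltjes function with $\hat g(0)=1$. By \cite[Theorem 7.3]{SSV}, $1/\hat u=1/\hat g-1$ is a complete Bernstein function, and so $\hat u$ is a Stieltjes function. Moreover $u(0+)=g(0+)$. This covers hyperexponential distributions and the Pareto distributions $\bar G(x)=(1+x)^{-a}$, $a>1$. No shape condition is imposed at delay stations.
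\end{remark}

\begin{remark} $($Comparison of the two theorems.$)$
Take the network of Theorem \ref{thmOsc} without abandonment, and replace $G^s$ by the exponential distribution with the same mean. By Theorem \ref{thmConv}, every fluid queue then empties in finite time and stays empty. Thus the congestion is removed by making service times more variable.
\end{remark}

\section{Limits of the fluid equations}\label{secLimits}

\noindent{\it Proof of Proposition \ref{propLimit}.}
Describe a visit by $(a,\theta,r,v)$, its arrival time, offered starting time, patience time and service time. Here $\theta$ is the first time $t\ge a^+$ at which fewer than $\lceil c_jN\rceil$ earlier arrivals remain at the station. It is nondecreasing in the order of arrival. Let $\Xi^N_k$ be the empirical measure of the class $k$ visits, divided by $N$, on $\RR\times[0,\infty]^3$.

Route lengths have geometric tails. Hence for each $T$ there is $C_T$ such that, almost surely, at most $C_TN$ visits arrive by time $T$ for all large $N$. Reveal $(r,v)$ when a visit arrives, and reveal each routing decision when it is made. Then $(a,\theta)$ is known before $(r,v)$ is revealed. If $f$ is continuous with compact support, the difference between $\int f\,d\Xi^N_k$ and the same integral with $f$ averaged over $(r,v)\sim G^r_j\otimes G^s_j$ is $N^{-1}$ times a sum of bounded martingale differences. Azuma's inequality and the Borel--Cantelli lemma show that it tends to zero almost surely. In the same way, \eqref{f1} holds up to an error that vanishes vaguely.

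Using countably many test functions, we find that almost surely every subsequence has a further one along which
\begin{equation}\label{Xi}
\Xi^N_k\to\Pi_k(da,d\theta)\,G^r_j(dr)\,G^s_j(dv)
\end{equation}
vaguely, for some measures $\Pi_k$. No mass escapes to $a=-\infty$, because the initial measures converge weakly.

Since $G^r_j$ is continuous, $K^N_k$ converges to the image $K_k$ of $\bar G^r_j(\theta-a)\Pi_k$ under $\theta$. Then $D^N_k\to\cZ_{0,k}+G^s_j*K_k$, which is atomless. So the first marginal $E_k$ of $\Pi_k$ satisfies \eqref{f1} and is atomless. The support of $\sum_{k\in j}\Pi_k$ is totally ordered in the coordinatewise order, since this property is preserved under vague limits. Having an atomless first marginal, this measure is carried by the graph of a nondecreasing function $\theta_j\geq a^+$. This proves \eqref{f2}.

By \eqref{Xi}, $B^N_j(t)\to B_j(t)$ and $Q^N_j(t)\to Q_j(t)$ whenever $t$ is not an atom of any $K_k$. Hence \eqref{f4} holds at these times, and at all times by right-continuity. For existence, apply the result to deterministic approximations of the initial data. ~~~\bsq

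\medskip
An \emph{entire solution} satisfies Definition \ref{defFluid} on all of $\RR$: the initial data and the indicator $\bone_{\{t>0\}}$ are dropped, $a^+$ is replaced by $a$, and $\theta_j$ takes values in $(-\infty,\infty]$. A solution, entire or not, is \emph{bounded} if all $\|E_k\|,\|K_k\|,\|D_k\|$ are finite and there is $W<\infty$ such that, for every $s$ in its time domain,
\begin{equation}\label{W}
\text{no fluid that reached a station by time $s$ is still in its queue at time $s+W$.}
\end{equation}
The queues of a bounded solution are bounded.

\begin{lemma}\label{lemShift}
Consider a sequence of solutions that are bounded with common constants, and shift the $n$th so that time $t_n$ becomes $0$. Suppose either that the solutions are entire, or that they form a tight family and $t_n\to\infty$. Then along a subsequence $(E_k,K_k,D_k)$ converges vaguely to a bounded entire solution. The functions $B_j$ and $Q_j$ converge at every time that is not an atom of a limiting $K_k$.
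\end{lemma}

\noindent{\it Proof.} Pass to a vague limit of the measures $E_k(da)\delta_{\theta_j(a)}(d\theta)$ on $\RR\times[-\infty,\infty]$, and repeat the argument following \eqref{Xi}. Only the remote past needs attention. By \eqref{W}, on a bounded time interval $K_k$ and $Q_j$ involve only a bounded interval of arrival times. The contributions of remote entries to $D_k$ and $B_j$ are uniformly small, since $\|K_k\|$ is bounded and $G^s_j$ has a finite mean. The contribution of $\cZ_{0,k}$ vanishes by tightness. The bounds, including \eqref{W}, pass to the limit after enlarging the constants. ~~~\bsq

\section{Proof of Theorem \ref{thmOsc}}\label{secOsc}

\subsection{The network}

Let $w=10^{-3}$, let $P>4/\rho$ be a sufficiently large even integer, and put
\[
n=2P,\quad V=4P,\quad m=n+V+2,\quad c=VP+P/2,\quad\varepsilon=P^{-1/2},\quad\varepsilon_0=\frac1{2mP}.
\]
In this section the constants in $O(\cdot)$ are absolute, and the \emph{mass} of a set of customers or visits is their number divided by $N$. For $\delta\le1$ the load is at most $2m/c<4/P<\rho$.

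We call visits $1,\dots,n$ \emph{gathering} visits, visit $n+1$ the \emph{timing} visit, the next $V$ visits \emph{blocking} visits, and visit $m$ the \emph{closing} visit. Let $U$ be uniform on $[0,w]$, and let $F^0_k$ be the distribution of the \emph{nominal delay} $P-1+b_k$, where
\[
b_k=\begin{cases}-1/2,&1\le k<n,\\-1/4,&k=n,\\U-1-w/4,&k=n+1,\\0,&n+2\le k\le m-2,\\2w,&k=m-1.\end{cases}
\]
The nominal time from the start of service $k$ to the arrival for visit $k+1$ is thus $P+b_k$.

The intended behavior repeats in rounds of length about $P$, with each customer making one visit per round. Measure time from the start of a round. The blocking visits arrive in $[0,w]$ and nearly fill the station. The closing visits arrive in $[2w,3w]$ and overfill it, so that later arrivals are held until about time $1$. A gathering customer comes half a time unit earlier in each round until it is held, and is then held in every round. At its timing visit it has a mass of about $P^2$ ahead of it in the queue. It therefore starts when a quarter of the blocking customers have left, at about time $1+w/4$. This places it correctly for its own blocking visits.

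\subsection{The initial state and a likely event}

Put $\tau_i=iP+1$ for $i\le0$, and start the arrivals at time $-mP$. Before time $0$, run the station with unlimited servers under an artificial rule: a visit arriving in $[\tau_i+4w,\tau_i+1+w/4)$ is held until the end of that interval, and every other visit starts at once. Nobody waits at time $0$. If more than $cN$ customers are then in service at the station, discard the excess. This defines the initial distribution in $(ii)$, and the true dynamics run from time $0$ on.

Give each customer all its service times, patience times and delays in advance. Couple each delay with a nominal delay so that their mean absolute difference is at most $\delta$. In particular, each customer has its own $U$. A customer is \emph{exceptional} if one of its patience times is at most $2$, or if one of its service times or delays differs from its nominal value by more than $\varepsilon_0$. (The nominal service time is $1$.) The \emph{span} of a customer arriving at time $a$ is $[a,a+\Sigma+2m]$, where $\Sigma$ is the sum of its service times and delays.

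List the variables $U$ as $U_1,U_2,\dots$ in the order in which their owners begin their timing services, breaking ties by external arrival time. If the list is finite, complete it with independent copies. A customer's $U$ is independent of the history of the network up to the start of that service, so the $U_l$ are i.i.d.\ uniform.

Let $T=e^{\beta N}$, and let $\Omega_N$ be the event that the following hold.
\begin{itemize}
\item[(E1)] For each interval $J\subset[-mP,3T]$ of length $|J|\le2P$, the external arrivals in $J$ have mass within $w/2$ of $|J|$.
\item[(E2)] For each such $J$, the exceptional customers whose spans meet $J$ have mass at most $w/m^2$.
\item[(E3)] For each set $A$ of at most $2PN$ consecutive indices in $[1,5NT]$ and each $x\in[0,w]$,
\[
\big|\#\{l\in A:U_l\le x\}-(x/w)\#A\big|\le N/P.
\]
\end{itemize}

\begin{lemma}\label{lemEvent}
There are $\delta,\beta>0$, depending only on $P$, such that $\mathbb P(\Omega_N)\ge1-e^{-\beta N}$ for large $N$.
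\end{lemma}

\noindent{\it Proof.} A customer is exceptional with probability at most $m\delta+2m\delta/\varepsilon_0$. Also, $\Sigma$ is at most $m(P+1)$ plus a nonnegative variable of mean at most $2m\delta$. The number of exceptional customers whose spans meet a fixed interval of length $3P$ is Poisson, with mean at most $N\,\mathbb E[(\Sigma+2m+3P);\text{ exceptional}]$. For small $\delta$ this is at most $wN/(2m^2)$.

Apply Poisson tail bounds to intervals with endpoints on a grid of mesh $w/8$ for (E1) and (E2). Apply the Dvoretzky--Kiefer--Wolfowitz inequality to each $A$ for (E3). This gives $\mathbb P(\Omega_N^c)\le CN^2Te^{-\beta'N}$, with $C,\beta'>0$ depending only on $P$. Any $\beta<\beta'/2$ will do. ~~~\bsq

\subsection{Persistence of the rounds}

The phase of the oscillation may drift, so we define the rounds recursively. Put $z_i=1$ for $i<0$, and
\[
\phi_i=\frac1V\sum_{v=1}^Vz_{i-v},\qquad\tau_i=iP+\phi_i.
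\]
This agrees with the earlier definition for $i\le0$. \emph{Cohort} $h$ consists of the non-exceptional customers who enter the network in $[\tau_h+4w,\tau_{h+1}-w)$. We call them \emph{members}. Until $\tau_{h+1}$ has been defined we use only the members who enter by time $\tau_h+2$.

Visit $k$ of a member of cohort $h$ belongs to \emph{round} $h+k-1$. For a visit of round $i$, write $\tau_i+x$ for its arrival time and $\tau_i+y$ for its starting time. For a timing visit of round $i$, put
\[
\zeta=\phi_i+y-1-w/4.
\]
For $i\ge0$, let $z_i$ be the average of $\zeta$ over the timing visits of round $i$. Round $i$ is \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] The queue is empty on $[\tau_{i-1}+2,\tau_i+3w/2]$ and on $[\tau_i+1+2w,\tau_i+2]$.
\item[(G2)] No visit arriving at or after $\tau_i+4w$ starts before $\tau_i+1-w$.
\item[(G3)] Every timing visit of round $i$ has $|y-1-w/4|\le\varepsilon$.
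\end{itemize}

\begin{lemma}\label{lemPhase}
If $|z_h-\phi_h|\le\varepsilon$ for all $h\le i$, then $|\phi_{h+1}-\phi_h|\le6\varepsilon/V$ for all $h\le i$.
\end{lemma}

\noindent{\it Proof.} The claim is trivial for $h<0$. If it holds for all indices below $h$, then $|z_{h-v}-z_{h-V}|\le2\varepsilon+6\varepsilon(V-v)/V$ for $1\le v\le V$. Hence
\[
V|\phi_{h+1}-\phi_h|=|z_h-z_{h-V}|\le|z_h-\phi_h|+\frac1V\sum_{v=1}^V|z_{h-v}-z_{h-V}|\le6\varepsilon.\qquad\bsq
\]

\begin{prop}\label{propRounds}
For large $N$, on $\Omega_N$ every round $i$ with $iP\le2T$ is good. For each such $i\geq0$, $Q^N\ge c/5$ on $[\tau_i+0.6,\tau_i+0.9]$.
\end{prop}

\noindent{\it Proof.} For $i<0$, (G1) and (G2) hold by construction. The derivation of \eqref{gather} below uses only these two properties and the bound on the increments of $\phi$. It shows that timing visits arrive with $x$ near $3/4$. So they have $y=1+w/4$ and $\zeta=1=z_i$, and (G3) holds.

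Now let $i\ge0$ and suppose that all earlier rounds are good. Lemma \ref{lemPhase} applies up to index $i-1$. By (E1) and (E2), each cohort $h$ with $-m<h<i$ has mass in $[P-6w,P]$.

\medskip
{\it Step 1: non-members.} Consider the non-members that are in the network at some time in $[\tau_{i-m},\tau_i+2]$. Waits in earlier rounds were at most $2$, so their spans meet this interval. By (E2), the exceptional ones have mass at most $w/m$, and all their visits together have mass at most $w$.

The others have spans of length at most $m(P+3)$. They therefore entered during at most $3m$ of the windows $[\tau_h-w,\tau_h+4w)$, each of which contributes mass at most $6w$. Each of them has at most one visit meeting $[\tau_i-w,\tau_i+2]$. Since $18wm+w\le P/8$, the non-members considered have mass at most $P/8$, and so do their visits meeting $[\tau_i-w,\tau_i+2]$.

\medskip
{\it Step 2: blocking and closing arrivals.} Take a member whose timing visit was in round $i-v$, with $1\le v\le V$. We claim that its visit in round $i$ satisfies
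\begin{equation}\label{block}
|x-(\zeta-\phi_i+U)|\le2m\varepsilon_0=1/P,\qquad|\zeta-\phi_i|\le7\varepsilon.
\end{equation}
The second bound follows from (G3) and Lemma \ref{lemPhase}. The first follows from the choice of $b_k$, provided that the member has not waited since its timing visit. This holds by induction over its blocking visits: \eqref{block} gives $-w/10\le x\le11w/10$, and by (G1) such a visit does not wait in a good round. The same computation gives $19w/10\le x\le31w/10$ for closing visits.

\medskip
{\it Step 3: the interval between rounds.} The $V$ cohorts that made blocking visits in round $i-1$ are away from the station throughout $[\tau_{i-1}+2,\tau_i-w]$, by Step 2. Cohorts that made their closing visits before round $i-1$ have left. So the mass at the station during this interval is at most $(n+2)P+P/8<c$, and there is no queue. For $i=0$, this also shows that nobody is discarded at time $0$.

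\medskip
{\it Step 4: gathering and timing arrivals.} By (G1), (G2) and Step 3, a visit of a round $h<i$ with $4w\le x<\tau_{h+1}-\tau_h-w$ satisfies
\begin{equation}\label{hold}
x\vee(1-w)\le y\le x\vee(1+2w).
\end{equation}
Let $x_k,y_k$ refer to the successive visits of one member, so that $4w\le x_1<P$. For $k\le n$ we have $x_{k+1}=y_k+b_k+\xi_k$, where $|\xi_k|\le2\varepsilon_0+6\varepsilon/V$. Thus $\sum_{k\le n}|\xi_k|\le w$. Induction with \eqref{hold} gives
\[
\big|y_k-\max\{x_1-(k-1)/2,\,1\}\big|\le2w+\sum_{l<k}|\xi_l|
\]
for the gathering visits of rounds before $i$. Hence, up to and including round $i$,
\begin{equation}\label{gather}
\big|x_k-\max\{x_1-(k-1)/2,\,1/2\}\big|\le3w\quad(2\le k\le n),\qquad|x_{n+1}-3/4|\le3w.
\end{equation}
The first bound keeps $x_k$ in the range where \eqref{hold} applies. The second uses $x_1-(n-1)/2<1$.

By \eqref{gather}, (E1) and (E2), for $0.6\le s\le0.9$ the gathering visits of round $i$ with $x\le s$ have mass
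\begin{equation}\label{S}
\sum_{k=1}^n\big(k/2+O(1)\big)=P^2+O(P).
\end{equation}
A member's visit of an earlier round can be at the station at time $\tau_i-w$ only if it belongs to round $i-1$ and has $k\le3$ and $x_1\ge P-2$. These visits have mass $O(1)$. Together with Step 1, this shows that the visits meeting $[\tau_i-w,\tau_i+2]$, other than those of round $i$, have mass at most $P/4$.

\medskip
{\it Step 5: the station fills.} The blocking visits of round $i$ have mass $M\in[VP-24wP,VP]$. On $[\tau_i-w,\tau_i+3w/2]$ no other visit of round $i$ has arrived, so the mass at the station is at most $VP+P/4<c$. Thus there is no queue, and the blocking visits start on arrival. They end between $\tau_i+1-w$ and $\tau_i+1+2w$.

The blocking and closing visits together have mass at least $VP-24wP+P-6w>c$. All of them arrive before $\tau_i+4w$ and stay until at least $\tau_i+1-w$. Under FCFS no later arrival can start in the meantime, which proves (G2). On $[\tau_i+1+2w,\tau_i+2]$ the mass at the station is at most $(n+2)P+P/4<c$, which completes (G1). By (G2) and \eqref{S}, $Q^N\ge P^2-O(P)\geq c/5$ on $[\tau_i+0.6,\tau_i+0.9]$.

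\medskip
{\it Step 6: the release.} For $|s-w/4|\le\varepsilon$, let $\Gamma(s)$ be the mass of blocking visits of round $i$ that end by time $\tau_i+1+s$. We show that
\begin{equation}\label{release}
\Gamma(s)=VPs/w+O(P).
\end{equation}
By \eqref{block}, such a visit ends at time $\tau_i+1+\zeta-\phi_i+U+O(1/P)$. Also $s-\zeta+\phi_i\in[w/8,w/2]$.

For each $v\le V$, divide the interval $\tau_{i-v}+1+w/4+[-\varepsilon,\varepsilon]$ into $P$ equal cells. Within a cell, $\zeta$ varies by at most $1/P$. The customers who begin their timing services in a cell own at most $2PN$ consecutive $U_l$. By Step 1, the non-members among them have mass at most $P/8$ over all cells together. Apply (E3) to each of the $VP$ cells and add. If $M_v$ denotes the mass of the cohort timed in round $i-v$, we obtain
\[
\Gamma(s)=\sum_{v=1}^VM_v\,\frac{s-z_{i-v}+\phi_i}{w}+O(P).
\]
Here $M_v=P+O(1)$, each fraction lies in $[0,1]$, and $\sum_v(z_{i-v}-\phi_i)=0$. This proves \eqref{release}.

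Now take a timing visit of round $i$. It starts as soon as the earlier arrivals that remain at the station have mass less than $c$. By (G2), no gathering visit of round $i$ has ended by time $\tau_i+1+s$. So by \eqref{gather}, \eqref{S} and \eqref{release}, at that time the remaining earlier arrivals have mass
\[
M-\Gamma(s)+P^2+O(P)=c-\frac{4P^2}{w}\Big(s-\frac w4\Big)+O(P).
\]
Since $P^2\varepsilon=P^{3/2}$ and $P$ is large, this exceeds $c$ at $s=w/4-\varepsilon$ and is less than $c$ at $s=w/4+\varepsilon$. This proves (G3) and completes the induction. ~~~\bsq

\medskip
\noindent{\it Proof of Theorem \ref{thmOsc}.} Part $(ii)$ follows from Lemmas \ref{lemEvent} and \ref{lemPhase} and Proposition \ref{propRounds}.

For $(i)$, remove the limit on the number of servers. Customers then move independently. The number of them who are at the station at some time in $[t,t+1]$ is Poisson, with mean at most $3mN<cN/2$. After decreasing $\beta$ if necessary, a union bound shows that with probability at least $1-e^{-\beta N}$ the number at the station stays below $cN$ up to time $T$. On this event the limit has no effect.

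For $(iii)$, the Borel--Cantelli lemma shows that almost surely $\Omega_N$ occurs for all large $N$, and then nobody is discarded at time $0$. Customers move independently under the artificial rule. So the initial residual times of class $k$ form a Poisson random measure with intensity $N\cZ_{0,k}$, for a finite measure $\cZ_{0,k}$ that does not depend on $N$. Each service time is independent of its starting time, so $\cZ_{0,k}$ is atomless and of the form \eqref{coupling}. By Poisson tail bounds, the scaled initial measures converge almost surely.

Proposition \ref{propLimit} now gives a fluid solution with $Q^N\to Q$ almost everywhere along a subsequence. By $(ii)$ and Fatou's lemma, every interval of length $2P$ meets each of the sets $\{Q\ge c/5\}$ and $\{Q=0\}$ in positive measure. ~~~\bsq

\section{Proof of Theorem \ref{thmConv}}\label{secConv}

We first show that the solutions in a tight family are bounded. By Lemma \ref{lemShift}, it then suffices to identify the bounded entire solutions, which we do with an entropy inequality. When a station is fixed we drop its index and write $E,K,D$ for the sums over its classes.

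At a finite station the renewal density is bounded and convex, hence nonincreasing. It tends to $\mu$ by the elementary renewal theorem. Thus
\begin{equation}\label{r}
u(t)=\mu+\int_t^\infty r(y)dy,\qquad r\ge0\ \text{nonincreasing and integrable}.
\end{equation}

\subsection{The equilibrium and a priori bounds}

Given a positive solution of \eqref{traffic}, define for $\mathbf x=(x_k)_{k\in j}\ge0$ with sum $x$,
\[
\Phi_j(\mathbf x)=\sum_{k\in j}x_k\log\frac{x_k/x}{\lambda_k/\Lambda_j}.
\]
This function is continuous, nonnegative, convex and positively homogeneous. For $b>0$,
\begin{equation}\label{split}
\sum_{k\in j}\ell(x_k\,|\,b\lambda_k)=\Phi_j(\mathbf x)+\ell(x\,|\,b\Lambda_j).
\end{equation}
Since $\ell$ is subadditive and $\sum_lp_{kl}\le1$, for all $x_k\ge0$ we also have
\begin{equation}\label{route}
\sum_l\ell\Big(\alpha_l+\sum_kp_{kl}x_k\,\Big|\,\lambda_l\Big)\le\sum_k\ell(x_k|\kappa^*_k).
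\end{equation}

\begin{lemma}\label{lemTraffic}
The equations \eqref{traffic} have a unique nonnegative solution, and it is positive.
\end{lemma}

\noindent{\it Proof.} For given $\sigma_j\in[0,1]$ the equations for $\lambda$ are linear and have a unique solution. Brouwer's theorem, applied to $\sigma\mapsto(1\wedge\gamma_j/\Lambda_j)_j$, gives existence. Every solution has all $\sigma_j>0$, hence all $\lambda_k>0$.

If $\lambda'$ is a second solution, \eqref{split} and \eqref{route} give
\[
\sum_j\big[\Phi_j(\lambda')+\ell(\Lambda'_j|\Lambda_j)\big]\le\sum_j\big[\sigma'_j\Phi_j(\lambda')+\ell(\Lambda'_j\wedge\gamma_j\,|\,\Lambda_j\wedge\gamma_j)\big].
\]
Now $\ell(x\wedge\gamma|y\wedge\gamma)\le\ell(x|y)$, with strict inequality unless $x=y$ or $x,y\le\gamma$. Hence $\sigma'=\sigma$, and so $\lambda'=\lambda$. ~~~\bsq

\begin{lemma}\label{lemBound}
Under the hypotheses of Theorem \ref{thmConv}, the solutions in a tight family are bounded with common constants.
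\end{lemma}

\noindent{\it Proof.} At a finite station, $\bar G^s(h)K(t-h,t]\le c$ for all $h>0$, which bounds $\|K_k\|$. At a delay station $K_k=E_k$. For every class, $\|D_k\|\le\cZ_{0,k}(0,\infty)+\|K_k\|$. Since $(p_{kl})$ has spectral radius less than one, \eqref{f1}, applied first on finite time intervals, bounds all the norms. The $B_j$ are then bounded at delay stations too.

At a finite station let $b_s(y)=\sum_{k\in j}\nu^\ell_{s,k}(y,\infty)$. By tightness and the bound on $\|K\|$, $b_s(y)\to0$ as $y\to\infty$, uniformly in $s$ and in the solution. Solving the renewal equation $B(s+y)-b_s(y)=\int_{(s,s+y]}\bar G^s(s+y-x)K(dx)$ gives
\begin{align}
K(s,s+y]&=B(s+y)-b_s(y)+\int_0^y\big(B(s+x)-b_s(x)\big)u(y-x)dx\nonumber\\
&=\mu\int_s^{s+y}B(x)dx+o(y),\label{long}
\end{align}
with the same uniformity.

It suffices to bound the queues. Indeed, by \eqref{long} we can then choose $W$ so that $K(s,s+W]>Q(s)$ whenever $Q>0$ on $[s,s+W]$. In that case some fluid arriving after $s$ enters service by $s+W$, so $\theta(s)\le s+W$. Otherwise the queue is empty at some time in $[s,s+W]$. In both cases \eqref{W} holds.

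In case $(a)$, $Q\le\|E\|(1+\int_0^\infty\bar G^r(y)dy)$.

In case $(b)$ we use Bramson's theorem \cite{B96} in the following form. Consider nondecreasing Lipschitz cumulative flows $\hat E_k,\hat K_k$, vanishing at $0$, with
\[
\hat E_l(t)=\alpha_lt+\sum_kp_{kl}\hat K_k(t),\qquad\hat q_k=\hat q_k(0)+\hat E_k-\hat K_k\ge0,\qquad\hat Q_j=\sum_{k\in j}\hat q_k.
\]
Suppose that $\sum_{k\in j}\hat K_k$ grows at rate at most $\gamma_j<\infty$, with equality while $\hat Q_j>0$, and that $\hat K_k(t+\hat Q_j(t)/\gamma_j)=\hat q_k(0)+\hat E_k(t)$. If the network is subcritical, there is $C$, depending only on the network, such that all $\hat Q_j(t)$ vanish for $t\ge C\sum_j\hat Q_j(0)$. To apply this, we give each delay station a finite rate $\gamma_j$ exceeding both $\Lambda_j$ and our bound on $\|E\|$ there.

Suppose that the queues of the family are unbounded. Choose solutions and times $t_n$ such that $q_n=\sum_jQ_j(t_n)\to\infty$ and $\sum_jQ_j\le2q_n$ on $[0,t_n]$. Shift by $s_n=(t_n-2Cq_n)^+$ and divide time and mass by $q_n$. Along a subsequence the cumulative flows converge locally uniformly to Lipschitz limits.

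The limits of $D_k$ and $K_k$ agree because the $B_j$ are bounded, and the condition on the rates follows from \eqref{long}. The last equation of Bramson's model then holds after summation over $k\in j$. It holds for each class because, by \eqref{f2}, for given $a$ and $t$ the differences $K_k(-\infty,t]-E_k(-\infty,a]$, $k\in j$, are all nonnegative or all nonpositive, and this property passes to the limit.

We may assume that $s_n>0$ for all $n$ or that $s_n=0$ for all $n$. In the first case the limit has mass at most $2$ at time $0$ and mass $1$ at time $2C$. In the second it starts from mass $0$ and reaches mass $1$. Both contradict Bramson's theorem. ~~~\bsq

\subsection{An entropy inequality for one queue}

Fix a bounded entire solution, under the hypotheses of Theorem \ref{thmConv}. At a finite station let $I=c-B$ be the idle capacity.

\begin{lemma}\label{lemRates}
The measures $E_k,K_k,D_k$ have bounded densities $e_k,\kappa_k,d_k$. At a finite station, $B$, $Q$ and the total departure rate $d$ are continuous, and
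\begin{equation}\label{dI}
d=\gamma-u(0)I+r*I.
\end{equation}
On $\{Q=0\}$, $\kappa=e$ almost everywhere. On each component of $\{Q>0\}$, $\kappa=d$, and this function is nonincreasing and at least $\gamma$.
\end{lemma}

\noindent{\it Proof.} The renewal equation reads $G^s(t)=\int_0^tu(t-y)\bar G^s(y)dy$. So $G^s$ has density $u(0)\bar G^s-r*\bar G^s$. Convolving with $K$ shows that $D$ has density $d=u(0)B-r*B\le u(0)c$, and this is \eqref{dI}.

Substitute $D_k=G^s_j*E_k$ repeatedly into \eqref{f1} for the classes at delay stations. The remainder tends to zero geometrically in $\|\cdot\|$. We obtain
\begin{equation}\label{Neumann}
e_l=\tilde\alpha_l+\sum_{k\text{ at finite stations}}\pi_{kl}*d_k,
\end{equation}
with constants $\tilde\alpha_l$ and finite measures $\pi_{kl}$. This proves that $e_l$ is bounded, and with it all claims at delay stations.

At a finite station,
\begin{equation}\label{balance}
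dB=dK-dD,\qquad dQ=dE-dK-dR,
\end{equation}
where $R(A)=\iint\bone_{\{a+y\in A,\ a+y\le\theta(a)\}}G^r(dy)E(da)$ is the abandonment measure. It is atomless, so $B+Q$ is continuous. By \eqref{f4}, $B=(B+Q)\wedge c$. Hence $B$, $Q$ and $d$ are continuous, and $K$ is atomless.

On a component $(t_0,t_1)$ of $\{Q>0\}$ we have $I=0$. So $K=D$ there, and
\[
d(t)=\gamma+\int_{-\infty}^{t_0}r(t-y)I(y)dy.
\]
By \eqref{r}, this is nonincreasing and at least $\gamma$.

Fluid that arrives in a component and is served enters service within that component, since $Q(t_1)=0$ if $t_1<\infty$ and $K$ is atomless. It remains to check that $\theta(a)=a$ for $E$-almost every $a$ with $Q(a)=0$. If not, there are a rational $q$ and a set $A\subset\{Q=0\}$ with $E(A)>0$, on which $a<q<\theta(a)$ and $\bar G^r(q-a)>0$. Any $a\in A$ with $E(A\cap(-\infty,a])>0$ would then have $Q(a)>0$, a contradiction. So $K=E$ on $\{Q=0\}$. ~~~\bsq

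\begin{prop}\label{propQueue}
At a finite station, for $s<t$,
\[
\int_s^t\sum_{k\in j}\ell(\kappa_k|\kappa^*_k)\le\int_s^t\sum_{k\in j}\ell(e_k|\lambda_k)+H^q_j(s),
\]
where, with $\mathbf e=(e_k)_{k\in j}$ and $L=\log(1/\sigma)$,
\[
H^q_j(s)=\int_{s-W}^s\Phi(\mathbf e)+Q(s)\log^+\frac{d(s)}\Lambda+L\Big(I(s)+\int_0^\infty(u(y)-\mu)I(s-y)dy\Big).
\]
The last term is omitted if $L=0$. The function $H^q_j$ is bounded.
\end{prop}

\noindent{\it Proof.} By \eqref{split} we may treat the class mix and the total rate separately. Put $\kappa^*=\sigma\Lambda=\Lambda\wedge\gamma$.

By \eqref{f2} and \eqref{W}, the restriction of $(K_k)_{k\in j}$ to $(s,t]$ is the image under $\theta$ of $f(a)\mathbf e(a)da$, for a scalar function $0\le f\le\bone_{[s-W,t]}$. Since $\Phi$ is convex, homogeneous and nonnegative, Jensen's inequality gives
\begin{equation}\label{mix}
\int_s^t\Phi\big((\kappa_k)_{k\in j}\big)\le\int f\,\Phi(\mathbf e)\le\int_{s-W}^t\Phi(\mathbf e).
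\end{equation}

For the total rate, let $\psi(x)=\ell(x\vee\Lambda|\Lambda)$. This function is convex, with $\psi'(x)=\log^+(x/\Lambda)$ and $\psi\le\ell(\cdot|\Lambda)$. Direct calculation gives
\begin{equation}\label{ident}
\ell(x|\kappa^*)-L(x-\kappa^*)=\ell(x|\Lambda)-\ell(\kappa^*|\Lambda).
\end{equation}
The right side is at most $\ell(x|\Lambda)$ for all $x$, and at most $\psi(x)$ for $x\ge\kappa^*$.

Let $(s',t')$ be a component of $\{Q>0\}\cap(s,t)$. By Lemma \ref{lemRates}, $\kappa=d\ge\kappa^*$ on it, and $\psi'(d)$ is nonnegative and nonincreasing. Convexity, \eqref{balance} and integration by parts give
\[
\int_{s'}^{t'}\big(\psi(e)-\psi(\kappa)\big)\ge\int_{s'}^{t'}\psi'(d)(e-\kappa)\ge\int_{s'}^{t'}\psi'(d)\,dQ\ge-\psi'(d(s'))Q(s').
\]
Here $Q(s')=0$ unless $s'=s$. Sum over the components, and use $\kappa=e$ on $\{Q=0\}$. With \eqref{ident} this gives
\begin{equation}\label{total}
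\int_s^t\ell(\kappa|\kappa^*)\le\int_s^t\ell(e|\Lambda)+Q(s)\log^+\frac{d(s)}\Lambda+L\int_s^t(\kappa-\kappa^*).
\end{equation}

If $L>0$, then $\kappa^*=\gamma$, and by \eqref{balance}, \eqref{dI} and \eqref{r},
\[
\int_s^t(\kappa-\gamma)=I(s)-I(t)+\int_s^t\big(r*I-u(0)I\big)\le I(s)+\int_0^\infty(u(y)-\mu)I(s-y)dy.
\]
In this case $G^s$ has a finite variance, so $\int_0^\infty(u-\mu)<\infty$ by the second-order renewal theorem. Adding \eqref{mix} and \eqref{total} completes the proof. ~~~\bsq

\subsection{Identification of the entire solutions}

\begin{prop}\label{propLiouville}
Every bounded entire solution has $e_k=\lambda_k$ and $\kappa_k=d_k=\kappa^*_k$ almost everywhere.
\end{prop}

\noindent{\it Proof.} Suppose first that all rates are constant. At a finite station $B=\kappa/\mu$, so $\kappa\le\gamma$. Also $\kappa\le e$, because $Q$ is bounded. If $\kappa<\gamma$, then $Q=0$ and $\kappa=e$. Hence $\kappa=e\wedge\gamma$. By \eqref{f2}, the classes enter service in the proportions in which they arrive. So the rates solve \eqref{traffic}, and the conclusion follows from Lemma \ref{lemTraffic}.

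In general, let $C$ bound all rates, and for $k\in j$ put
\[
\Delta_k(t)=\frac1{2C}\int\big(\kappa_k(t-y)-d_k(t)\big)^2G^s_j(dy),\qquad H^s_k(s)=\int_0^\infty\bar G^s_j(y)\,\ell(\kappa_k(s-y)|\kappa^*_k)\,dy.
\]
The second quantity is the relative entropy of the elapsed service time measure with respect to its equilibrium. Since $d_k=G^s_j*\kappa_k$, and $\ell(\cdot|\kappa_k^*)$ has second derivative at least $1/C$ on $(0,C]$, we have $\ell(d_k|\kappa^*_k)+\Delta_k\le G^s_j*\ell(\kappa_k|\kappa^*_k)$. Integrating,
\[
\int_s^t\big(\ell(d_k|\kappa^*_k)+\Delta_k\big)\le\int_s^t\ell(\kappa_k|\kappa^*_k)+H^s_k(s).
\]
Sum over $k$. On the right use Proposition \ref{propQueue} at finite stations, the identities $\kappa_k=e_k$ and $\kappa^*_k=\lambda_k$ at delay stations, and then \eqref{route}. The terms $\int_s^t\ell(d_k|\kappa^*_k)$ cancel. Letting $t\to\infty$, we obtain
\begin{equation}\label{H}
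\sum_k\int_s^\infty\Delta_k\le H(s):=\sum_kH^s_k(s)+\sum_{j\text{ finite}}H^q_j(s).
\end{equation}
Since $H$ is bounded, each $\Delta_k$ is integrable over $\RR$.

By Lemma \ref{lemShift}, there are $s_n\to-\infty$ along which the shifted solutions converge to a bounded entire solution, whose rates we mark with hats. Let $k$ be served at a finite station $j$. The functions $\kappa_k(s_n+\cdot)$ converge weak-$*$ to $\hat\kappa_k$. Since $G^s_j$ has a density, $d_k(s_n+\cdot)$ converges pointwise to the continuous function $\hat d_k$.

The integral of $\Delta_k(s_n+\cdot)$ over any bounded interval tends to zero. So along a further subsequence, for $G^s_j$-almost every $y$,
\[
\kappa_k(s_n+\cdot-y)\to\hat d_k\quad\text{in }L^2_{\rm loc}.
\]
Thus $\kappa_k(s_n+\cdot)\to\hat\kappa_k$ in $L^2_{\rm loc}$, and $\hat\kappa_k=\hat d_k(\cdot+y)$ for uncountably many $y$. A continuous function with uncountably many periods is constant. Hence $\hat d_k$ and $\hat\kappa_k$ are constant. By \eqref{Neumann}, all other rates also converge to constants in $L^2_{\rm loc}$. By the first paragraph, these constants are the equilibrium rates.

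It follows by dominated convergence that $H(s_n)\to0$. In detail, $\ell(\kappa_k|\kappa^*_k)$ and $\Phi_j(\mathbf e)$ tend to zero locally in measure along the shifts. The queues are bounded, and $d(s_n)\to\kappa^*\le\Lambda$ at each finite station. Where $L>0$, we have $I(s_n+\cdot)\to c-\gamma/\mu=0$.

Now \eqref{H} gives $\Delta_k=0$ almost everywhere. The argument with periods therefore applies to the solution itself and shows that its rates are constant. The first paragraph completes the proof. ~~~\bsq

\medskip
\noindent{\it Proof of Theorem \ref{thmConv}.} Take any sequence of solutions from the family and any times $t_n\to\infty$. By Lemmas \ref{lemBound} and \ref{lemShift}, along a subsequence the shifted solutions converge to a bounded entire solution. By Proposition \ref{propLiouville}, the shifted measures $K_k$ converge vaguely to $\kappa^*_k\,dt$. They are uniformly bounded in $\|\cdot\|$, the function $\bar G^s_j$ is integrable, and the initial fluid disappears by tightness. The formulas in Remark \ref{remER} now give $(i)$.

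If $\Lambda_j<\gamma_j$, then $(i)$ gives $B_j(t)\to\Lambda_j/\mu_j<c_j$, and $(ii)$ follows from \eqref{f4}.

For $(iii)$, Lemma \ref{lemShift} shows that it suffices to identify $Q$ in the entire solution. Let $\chi(t)$ be the length of the interval $\{a:a\le t<\theta(a)\}$. Since $e=\Lambda$ and $\kappa=\gamma$, the definition of $Q$ and \eqref{balance} give
\[
Q(t)=\Lambda\int_0^{\chi(t)}\bar G^r(y)dy,\qquad Q'(t)=\Lambda\bar G^r(\chi(t))-\gamma\quad\text{a.e.}
\]
Let $Q^*=\Lambda\int_0^{\chi_j}\bar G^r(y)dy$, and suppose that $Q(t_0)>Q^*$. Because the root $\chi_j$ is unique, there is $\eta>0$ such that $Q'\le-\eta$ almost everywhere on $\{Q\ge(Q(t_0)+Q^*)/2\}$. Then $Q(t)\to\infty$ as $t\to-\infty$, which is impossible. In the same way, $Q(t_0)<Q^*$ would give $Q(t)\to-\infty$. Hence $Q\equiv Q^*$. ~~~\bsq

\end{document}
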